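# A SHARP CEILING ON GRADIENT EXPLOSION UNDER RELU AND BATCH NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layer with ReLU and batch normalization is known to multiply the gradient variance by at least $\pi/(\pi-1)$ when its inputs are independent centered Gaussians. The hidden layers of a deep network do not satisfy this hypothesis. We remove it, for networks of large finite width with Gaussian weights and for depths exponential in the width. Our main result is that $\pi/(\pi-1)$ is then an *upper* bound on the long-run explosion rate, for every sufficiently non-degenerate data distribution. This ceiling is attained, needs no stabilizing constant, and remains valid when gradients pass through the batch statistics. We also find the sharp per-layer lower bound for arbitrary data. It is $E[\pi/(\pi-1+(1-b)Z^2)]$, where $Z$ is standard normal and $b\in(0,1]$ measures how concentrated the norms of the centered activations are.

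## 1 INTRODUCTION

Batch normalization (Ioffe & Szegedy, 2015) fixes the scale of the forward signal, but the backward signal can still grow exponentially with depth (Philipp et al., 2017). For ReLU, one constant keeps appearing:
$$\kappa=\frac{\pi}{\pi-1}\approx1.467 .$$
Luther & Seung (2019) derived it informally. Theorem 1 of *Training Instability and Disharmony between ReLU and Batch Normalization* (Anonymous) states that one layer amplifies the gradient variance by at least $\kappa$, if its inputs are independent centered Gaussians and sampling error is ignored. That paper leaves an upper bound open, naming near-zero variances as the obstacle. Paik & Choi (2023) give a one-layer upper bound, again for independent Gaussian inputs.

The closest result for deep networks is that of Yang et al. (2019). They compute a rate for each batch size, which decreases to $\kappa$ as the batch grows. They work at infinite width, treat forward and backward weights as independent, and assume that the batch converges to a permutation-symmetric fixed point. Deep activations can look quite different: Labatie (2019) observed that they develop heavy tails. Results at finite width include bounded gradients for linear activations with orthogonal weights (Meterez et al., 2024) and exponential Lipschitz constants for specially chosen weights (Soleymani et al., 2026).

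This paper makes no assumption on the hidden activations. We prove that the long-run rate cannot exceed $\kappa$, up to an error that vanishes for large width and sufficiently many data points. We know of no earlier ceiling of this kind. We also extend the one-layer lower bound to arbitrary data and to every layer, with the optimal constant.

## 2 HOW FAST GRADIENTS EXPLODE

Let $X\sim\mu$ be an input in $\mathbb R^d$ with finite variance and no atom at its mean. Put $y^0=(X-EX)/(E|X-EX|^2)^{1/2}$. The weight matrices $W^0,W^1,\dots$ are independent, and each has $N$ independent standard Gaussian rows $w^l_j$. For a stabilizing constant $\epsilon\in[0,1]$, define
$$C_l=E_X[y^ly^{l\top}],\qquad \sigma_l(w)^2=w^\top C_lw+\epsilon,$$
$$x^{l+1}_j=\frac{w^l_j\cdot y^l}{\sigma_l(w^l_j)},\qquad a^{l+1}=\sqrt{2/N}\,(x^{l+1})_+,\qquad y^{l+1}=a^{l+1}-E_Xa^{l+1}.\tag{1}$$
This is a batch-normalized ReLU network at initialization, with statistics taken over $\mu$. Almost surely $0<\operatorname{tr}C_l\le2$.

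For $1\le m<n$, the amplification from layer $n$ back to layer $m$ is
$$G_{m,n}=\frac1N\,E_X\Big\|\frac{\partial x^n}{\partial x^m}\Big\|_F^2 .\tag{2}$$
As in (Anonymous), the statistics are held fixed when differentiating. Suppose the gradient $g^n$ at layer $n$ is centered, isotropic and independent of $X$. Then $G_{m,n}=\sum_i\operatorname{Var}(g^m_i)/\sum_j\operatorname{Var}(g^n_j)$, so for $\epsilon=0$ the quantity $G_{n,n+1}$ is the ratio studied there.

If $\mu$ is uniform on a batch of $B$ points, we also consider the *training-mode* amplification $\bar G_{1,n}$. It is $(NB)^{-1}$ times the squared Frobenius norm of the Jacobian of the whole batch $x^n$ with respect to the whole batch $x^1$, differentiating through the statistics.

When $\epsilon=0$ and the coordinates of $x^n$ are independent standard Gaussians, $C_n=I/(\kappa N)$, and so $G_{n,n+1}=\kappa$ exactly. This case therefore does not show on which side of $\kappa$ a deep network falls. To decide that, we need the variance of a ReLU layer whose units are arbitrarily correlated.

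**Proposition 1.** *Let $w\sim N(0,I_d)$ and let $F(w)=\sum_iu_i(v_i\cdot w)_+$ be a finite sum with $u_i,v_i\in\mathbb R^d$. Let $\Pi$ be an orthogonal projection, and let $q$ be the number of $i$ with $\Pi v_i\ne0$. Then*
$$\big(E[F(w)\cdot\Pi w]\big)^2\le\frac{\kappa q}{2}\,E|F-EF|^2 .$$

*Proof.* See Appendix A.1. □

Shevchenko et al. (2023) proved the analogue for odd activations, in the language of autoencoders.

Call $\mu$ **$k$-rich** if its covariance has rank at least three and the support of $y^0$ contains $k+1$ pairwise linearly independent vectors. For $d\ge3$, every distribution with a density is $k$-rich for all $k$. A batch of more than $\max(k,3)$ points drawn from it is almost surely $k$-rich. Finally, with $Z\sim N(0,1)$, put
$$b_l=\frac{(E_X|y^l|)^2}{E_X|y^l|^2}\in(0,1],\qquad \kappa_\epsilon(b)=E\,\frac{\pi}{\pi-1+\pi\epsilon+(1-b)Z^2}.$$

**Theorem 1.** *Let $\delta\in(0,1)$. The following hold for every $\epsilon\in[0,1]$.*

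*(a) **Ceiling.** There is an integer $k$, depending only on $\delta$, with the following property. If $\mu$ is $k$-rich, there are $c,K,N_0>0$, depending only on $\delta$ and $\mu$, such that for $N\ge N_0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha-e^{-cN}$,*
$$G_{1,n}\le\frac K\alpha\Big(\frac{\pi}{\pi-1}+\delta\Big)^n\qquad\text{for all }2\le n\le e^{cN}.\tag{3}$$
*If $\mu$ is uniform on a batch, the same statement holds for $\bar G_{1,n}$.*

*(b) **Floor.** There are $c,N_0>0$, depending only on $\delta$, such that for every $\mu$ and every $N\ge N_0$, with probability at least $1-e^{-cN}$,*
$$G_{m,n}\ge\prod_{l=m-1}^{n-2}(1-\delta)\,\kappa_\epsilon(b_l)\qquad\text{for all }1\le m<n\le e^{cN}.\tag{4}$$

*Proof.* See Appendices A.2–A.4. □

The function $\kappa_0$ increases from $\kappa_0(0)\approx1.125$ to $\kappa_0(1)=\kappa$. The lower bound $\kappa$ therefore needs only concentration of the norm, and neither independence nor Gaussian activations. For spherical data, the floor meets the ceiling.

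**Corollary 1.** *Let $\epsilon=0$ and let $\mu$ be uniform on a sphere in $\mathbb R^d$, $d\ge3$. For every $\delta>0$,*
$$\lim_{n\to\infty}\limsup_{N\to\infty}\Pr\big(|G_{1,n}^{1/n}-\kappa|>\delta\big)=0 .$$
*In particular, the base $\pi/(\pi-1)$ in (3) cannot be lowered.*

*Proof.* See Appendix A.5. □

The idea behind the ceiling is as follows. Layer $l$ multiplies the squared gradient by about $\chi_l=E_w[\sigma_l(w)^{-2}]$, which can be arbitrarily large. Consider a simplex whose vertices are $k+1$ data points. Proposition 1 implies that the same layer multiplies its squared volume by at least about $(\chi_l/\kappa)^k$, whatever its shape. Normalization keeps the data bounded in mean square, so the simplex cannot keep growing. Hence the geometric mean of the $\chi_l$ cannot stay above $\kappa$.

### 2.1 THEN CAN THE FLOOR BE RAISED TO THE CEILING?

It cannot, either for one layer or for many.

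**Theorem 2.** *Let $\epsilon=0$.*

*(a) For every $b\in(0,1]$, every $\delta>0$ and all large $N$, there is a $\mu$ with $|b_0-b|\le\delta$ such that $G_{1,2}\le\kappa_0(b)+\delta$ with probability at least $1-\delta$.*

*(b) There are $r<\kappa$ and finite batches $\mu_n$ such that, with input $\mu_n$ at depth $n$,*
$$\lim_{n\to\infty}\limsup_{N\to\infty}\Pr(G_{1,n}>r^n)=0 .$$

*Proof.* See Appendix A.6. □

Thus the whole function $\kappa_0(b)$ is optimal as a per-layer bound. Moreover, the one-layer lower bound $\kappa$ cannot be iterated uniformly over the data.

## 3 DISCUSSION & FUTURE WORKS

Theorem 1 concerns Gaussian initialization at large width, whereas the one-layer statement of (Anonymous) allows other weights and any width. One step of our proof uses compactness, so $c$ and $N_0$ are not explicit. The floor is proved only with the statistics held fixed.

An exponential limit on the depth is necessary in (4). At each layer, a given input switches off all units with probability at least $2^{-N}$. For a batch of size $B$, it follows that $G_{1,n}=0$ with high probability once $n\gg2^N\log B$.

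We have not determined the smallest possible *long-run* rate. For $\epsilon=0$ it lies between $\kappa_0(0)$ and the constant $r$ of Theorem 2(b).

## A APPENDIX

### A.1 PROOF OF PROPOSITION 1

We use the Hermite expansion of the arc-cosine kernel (Cho & Saul, 2009; Daniely et al., 2016) and the representation of unit vectors by anticommuting matrices (Tsirelson, 1980).

Assume $q\ge1$ and, by homogeneity, $|v_i|=1$. Put $c_{ij}=v_i\cdot v_j$. Since $|z|$ is even,
$$\operatorname{Cov}(|v_i\cdot w|,|v_j\cdot w|)=\sum_{m\ge1}\beta_mc_{ij}^{2m},\qquad\beta_m\ge0,\quad\sum_m\beta_m=1-\frac2\pi .$$
By the Schur product theorem, $R_{ij}=(1-2/\pi)^{-1}\sum_m\beta_mc_{ij}^{2m-1}$ is positive semidefinite with unit diagonal. Since $z_+=(z+|z|)/2$,
$$2E|F-EF|^2=\sum_{i,j}(u_i\cdot u_j)\,c_{ij}\Big[\frac1\pi+\Big(\frac12-\frac1\pi\Big)(1+R_{ij})\Big].$$
By the Schur product theorem again, replacing $c_{ij}$ by $\Pi v_i\cdot\Pi v_j$, with $R$ unchanged, cannot increase this sum. With $T_i=u_i(\Pi v_i)^\top$ we obtain
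$$2E|F-EF|^2\ge\frac1\pi\Big\|\sum_iT_i\Big\|_F^2+\Big(\frac12-\frac1\pi\Big)S,\qquad S=\sum_{i,j}\langle T_i,T_j\rangle(1+R_{ij}).\tag{5}$$
Let $\tau=\sum_i\operatorname{tr}T_i=2E[F\cdot\Pi w]$. Every square matrix satisfies $|\operatorname{tr}T|^2\le\operatorname{rank}(T)\|T\|_F^2$. Hence $\|\sum_iT_i\|_F^2\ge\tau^2/q$.

Write $R_{ij}=z_i\cdot z_j$ with unit vectors $z_i$. Choose traceless, pairwise anticommuting Hermitian $D\times D$ matrices $\gamma_r$ with $\gamma_r^2=I$, one for each coordinate of the $z_i$. Tensor products of Pauli matrices provide these. Then $P_i=\frac12(I+\sum_rz_{ir}\gamma_r)$ is a projection of rank $D/2$, and $\operatorname{tr}(P_iP_j)=D(1+R_{ij})/4$.

The matrix $\sum_iT_i\otimes P_i$ has rank at most $qD/2$, trace $\tau D/2$ and squared norm $DS/4$. Hence $S\ge2\tau^2/q$. The right side of (5) is therefore at least $(1-1/\pi)\tau^2/q$, which is the claim. □

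### A.2 LEMMAS FOR THEOREM 1

For a positive semidefinite $k\times k$ matrix, write $[Q]=(\det Q)^{1/k}$. This function is monotone, satisfies $[Q]\le\operatorname{tr}(Q)/k$, and is superadditive by Minkowski's determinant inequality.

The first lemma transfers Proposition 1 to measures that are only approximately Gaussian. It has to be uniform over arbitrarily thin simplices.

**Lemma 1.** *Let $k\ge1$ and $\delta\in(0,1/2]$. Among finite measures on $\mathbb R^{k+1}$, the standard Gaussian measure $P$ has a weak neighbourhood whose members $\nu$ all have the following properties. For any $y_0,\dots,y_k\in\mathbb R^{k+1}$, let $Q$ be the Gram matrix of the vectors $y_i-y_0$, $1\le i\le k$. Let $Q_\nu$ be the Gram matrix in $L^2(\nu)$ of the functions $\sqrt2\,((w\cdot y_i)_+-(w\cdot y_0)_+)$. Then:*

*(i) $Q_\nu\succeq Q/3$;*

*(ii) $[Q_\nu]\ge(1-\delta)\frac{k}{(k+1)\kappa}[Q]$;*

*(iii) $2\int1\{\omega\cdot w>0\}\,ww^\top d\nu\succeq(1-\delta)I$ for every unit vector $\omega$.*

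We use the lemma only for finitely supported $\nu$, so we may restrict it to measures with finite second moments.

*Proof.* The weak topology is metrizable. It therefore suffices to take arbitrary sequences $\nu_p\to P$, $y_i^p$ and $\omega^p$, and to verify the claims along a subsequence. For (iii), assume $\omega^p\to\omega$. Then bound the indicator from below by continuous functions with compact support in $\{\omega\cdot w>0\}$.

*Reduction to a fixed function space.* Pass to a subsequence along which each $y_i^p$ is either always zero, or always nonzero with a convergent direction. Let $\Omega$ be the set of limit directions. Let $V^p_\omega$ be the span of the $y_i^p$ whose direction tends to $\omega$. We may assume that $V^p_\omega$ has constant dimension and converges to a subspace $V_\omega$. Then $\omega\in V_\omega$ and $\sum_\omega\dim V_\omega\le k+1$. Put $\mathcal S^p=\bigoplus V^p_\omega$ and $\mathcal S=\bigoplus V_\omega$.

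For $v=(v_\omega)\in(\mathbb R^{k+1})^\Omega$, define
$$\Gamma v(w)=\sum_{\omega\in\Omega}1\{\omega\cdot w>0\}\,v_\omega\cdot w .$$
The range $\mathcal G$ of $\Gamma$ is a fixed finite-dimensional subspace of $L^2(P)$. Choose a continuous $\zeta$ with values in $[0,1]$, with compact support disjoint from the hyperplanes $\omega^\perp$, such that $\int\zeta g^2dP\ge(1-\delta/4)\|g\|^2$ for all $g\in\mathcal G$.

For large $p$, every $f=\sum_i\alpha_i(w\cdot y_i^p)_+$ agrees on the support of $\zeta$ with $g=\Gamma v\in\Gamma\mathcal S^p$. Here $v_\omega$ is the sum of the $\alpha_iy_i^p$ belonging to $\omega$. Weak convergence, applied to a basis of $\mathcal G$, gives
$$\int f^2d\nu_p\ge(1-\delta/2)\|g\|^2$$
for large $p$, simultaneously for all $\alpha$. Also $E[g(w)w]=\frac12\sum_i\alpha_iy_i^p$.

Let $g_i$ correspond in this way to $(w\cdot y^p_i)_+-(w\cdot y^p_0)_+$, and put $H=(2\langle g_i,g_j\rangle)_{i,j}$. Then $Q_{\nu_p}\succeq(1-\delta/2)H$. Bessel's inequality gives $H\succeq Q/2$, which proves (i).

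For (ii), assume that $Q$ is invertible. For a subspace $\mathcal F\subset\mathcal G$ with orthonormal basis $f_r$, define
$$\Theta(\mathcal F)=\sum_r|E[f_r(w)w]|^2 .$$
This does not depend on the basis. It is continuous and monotone in $\mathcal F$, and each added dimension raises it by at most one. We have
$$\tfrac12\operatorname{tr}(H^{-1}Q)=\Theta(\operatorname{span}g_i)\le\Theta(\Gamma\mathcal S^p).$$
Along a further subsequence, $\Gamma\mathcal S^p$ has constant dimension and converges to a subspace $\mathcal L$. Since $[Q]/[H]\le\operatorname{tr}(H^{-1}Q)/k$, it suffices to prove
$$\Theta(\mathcal L)\le\kappa(k+1)/2 .\tag{6}$$

*Dimensions lost in the limit.* We have $\mathcal L\supset\Gamma\mathcal S$ and $\dim\mathcal L\le\dim\mathcal S$. For each antipodal pair $\{\omega,-\omega\}\subset\Omega$, put $I_\omega=V_\omega\cap V_{-\omega}$, which contains $\omega$. Let $\iota=\sum\dim I_\omega$ and $\Lambda=\sum I_\omega$, counting each pair once.

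Suppose $\Gamma v=0$. Comparing gradients across $\omega^\perp$ gives $v_\omega=v_{-\omega}$, where $v_{-\omega}=0$ if $-\omega\notin\Omega$. Under these conditions $\Gamma v$ is the linear function with coefficient vector $\sum_{\rm pairs}v_\omega$. So the kernel of $\Gamma$ on $\mathcal S$ has dimension $\iota-\dim\Lambda$, and
$$\Theta(\mathcal L)\le\Theta(\Gamma\mathcal S)+\iota-\dim\Lambda .\tag{7}$$

*Applying Proposition 1.* Let $\Pi$ project onto $\Lambda^\perp$. For an orthonormal basis $f_r$ of $\Gamma\mathcal S$, put $F=\sum_r\Pi E[f_rw]\,f_r$. Then $\theta:=E|F|^2=E[F\cdot\Pi w]$, and Bessel's inequality gives $\Theta(\Gamma\mathcal S)\le\theta+\dim\Lambda$.

Give each $V_\omega$ a basis that contains $\omega$ and, if $-\omega\in\Omega$, contains a basis of $I_\omega$. For each basis vector $u\ne\omega$,
$$1\{\omega\cdot w>0\}\,u\cdot w=\lim_{h\downarrow0}\frac{((\omega+hu)\cdot w)_+-(\omega\cdot w)_+}{h}\quad\text{in }L^2(P).$$
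Thus $F$ is an $L^2$ limit of sums of ReLUs with directions $\omega$ and $\omega+hu$. There are at most $k+1$ such directions, and at least $2\iota$ of them lie in $\Lambda$. Proposition 1 gives $\theta^2\le\frac\kappa2(k+1-2\iota)\,\theta$. With (7),
$$\Theta(\mathcal L)\le\tfrac\kappa2(k+1-2\iota)+\iota .$$
This implies (6), because $\kappa>1$. □

Now consider one layer. Let $C\succeq0$ with $0<\operatorname{tr}C\le2$, let $\sigma(w)^2=w^\top Cw+\epsilon$, and let $w_1,\dots,w_N$ be independent standard Gaussian vectors. Define
$$\Phi(y)=\sqrt{2/N}\,\big((w_j\cdot y)_+/\sigma(w_j)\big)_{j\le N},\qquad\chi^\eta=E_w\frac1{\sigma(w)^2+\eta},\qquad\chi=\chi^0 .$$
By Jensen's inequality, $\chi^\eta\ge1/7$ for $\eta\le4$.

We use the Laplace method of Yang et al. (2019). Put $S_t=(I+2tC)^{-1}$ and $\Delta(t)=(\det S_t)^{1/2}\ge e^{-2t}$. Weighting the standard Gaussian law by $e^{-tw^\top Cw}$ gives $\Delta(t)$ times the law $N(0,S_t)$. Hence
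$$\chi^\eta=\int_0^\infty e^{-(\epsilon+\eta)t}\Delta(t)\,dt,\qquad E\frac{ww^\top}{\sigma(w)^2}=\int_0^\infty e^{-\epsilon t}\Delta(t)S_t\,dt\preceq\chi I .\tag{8}$$
Since $S_t\preceq I$, eigenvalue interlacing shows that every matrix $V$ with $k$ columns satisfies
$$[V^\top S_tV]\ge(\det S_t)^{1/k}[V^\top V]\ge e^{-4t/k}[V^\top V].\tag{9}$$

From here on, *w.h.p.* means with failure probability at most $Ke^{-cN}$. Let $e_3(C)$ be the third elementary symmetric function of the eigenvalues of $C$.

**Lemma 2.** *Fix $k$ and $\delta\in(0,1)$, and put $\eta=4/k$. Each statement below holds w.h.p., with constants depending only on $k$ and $\delta$.*

*(i) Given $y_0,\dots,y_k$, let $Q$ and $Q'$ be the Gram matrices of the vectors $y_i-y_0$ and $\Phi(y_i)-\Phi(y_0)$. Then*
$$[Q']\ge(1-\delta)\tfrac{k}{(k+1)\kappa}\,\chi^\eta\,[Q].$$

*(ii) Given $y\ne0$ and a matrix $V$ with $k$ columns, let $M$ have rows $\sqrt{2/N}\,1\{w_j\cdot y>0\}\,w_j^\top/\sigma(w_j)$. Then*
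$$[V^\top M^\top MV]\ge(1-\delta)\,\chi^\eta\,[V^\top V].$$
*The same holds for the matrix $\tilde M$ with rows $N^{-1/2}w_j^\top/\sigma(w_j)$.*

*(iii) There are absolute constants $\epsilon_0,c_1>0$ with the following property. If $\epsilon\le\epsilon_0$ and $y$ is a given random vector with covariance $C$, then the covariance $C'$ of $\Phi(y)$ satisfies $e_3(C')\ge\min(2e_3(C),c_1)$.*

*Proof.* (i) Choose a finite grid $\mathcal T=\{h,2h,\dots,Th\}$ such that $h\sum_{t\in\mathcal T}e^{-tu}\ge1/u-\delta/14$ for all $u\ge\eta$. This sum is at most $1/u$ for all $u>0$. Taking $u=\sigma(w)^2+\eta$ and averaging over $w$ gives
$$h\sum_{t\in\mathcal T}e^{-(\epsilon+\eta)t}\Delta(t)\ge(1-\delta/2)\chi^\eta .\tag{10}$$

For each $t\in\mathcal T$, choose a $(k+1)$-dimensional subspace containing the vectors $S_t^{1/2}y_i$, adding dummy coordinates if necessary. Identify it isometrically with $\mathbb R^{k+1}$. Let $\nu_t$ put mass $e^{-tw_j^\top Cw_j}/(N\Delta(t))$ at the projection of $S_t^{-1/2}w_j$ onto this subspace, for each $j$.

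Then $E\nu_t=P$, and each mass is at most $e^{2t}/N$. Every weak neighbourhood of $P$ contains one defined by finitely many bounded continuous test functions. By Hoeffding's inequality, w.h.p. every $\nu_t$ lies in the neighbourhood of Lemma 1 with parameter $\delta/2$.

Since $\sigma^{-2}\ge h\sum_te^{-t\sigma^2}$,
$$Q'\succeq h\sum_{t\in\mathcal T}e^{-\epsilon t}\Delta(t)\,Q_{\nu_t},\tag{11}$$
where $Q_{\nu_t}$ is formed from the points $S_t^{1/2}y_i$. Now apply superadditivity, Lemma 1(ii), (9) and (10).

(ii) Use subspaces containing $S_t^{1/2}y$ and the columns of $S_t^{1/2}V$. Lemma 1(iii) gives
$$V^\top M^\top MV\succeq(1-\delta/2)\,h\sum_te^{-\epsilon t}\Delta(t)\,V^\top S_tV .$$
Averaging the bounds for $y$ and $-y$ gives the same inequality for $\tilde M$. Conclude with (9) and (10).

(iii) Assume $e_3(C)>0$. Use (11) with $k=3$ and $h=1$, where $T$ is an absolute constant chosen below. By Lemma 1(i), for any given four points, w.h.p.
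$$Q'\succeq\tfrac13V^\top AV,\qquad A=\sum_{t=1}^Te^{-\epsilon t}\Delta(t)S_t,$$
where $V$ has columns $y_i-y_0$. The term $t=1$ shows that every eigenvalue of $A$ is at least $e^{-3}/5$.

Let $r$ be the sum of all but the two largest eigenvalues of $C$. If $r,\epsilon\le1/T$, then $\Delta(t)\ge e^{-1}/(1+4t)$ for $t\le T$. The third smallest eigenvalue of $A$ is then at least $e^{-2}(\log T)/15$. Take $T$ large and put $\epsilon_0=1/T$. By interlacing, $\det Q'\ge\gamma\det Q$, where $\gamma=4$ if $r\le\epsilon_0$, and $\gamma$ is an absolute constant $c_0>0$ otherwise.

For four independent copies of $y$, the Cauchy–Binet formula gives $E\det Q=24e_3(C)$ and $E\det Q'=24e_3(C')$. Weight the quadruples by $\det Q$. By Fubini's theorem and Markov's inequality, w.h.p. at least half of the weight satisfies $\det Q'\ge\gamma\det Q$. Hence $e_3(C')\ge\frac\gamma2e_3(C)$. Finally $e_3(C)\ge r^3/6$, so we may take $c_1=c_0\epsilon_0^3/12$. □

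### A.3 PROOF OF THEOREM 1(a)

Let $\chi_l^\eta$ and $\chi_l$ be the quantities above for $C=C_l$. We apply Lemma 2 at layer $l$ conditionally on $\mathcal H_l=\sigma(W^0,\dots,W^{l-1})$. All union bounds run over polynomially many events in $N$ and the depth. They therefore leave exponentially small failure probabilities up to depth $e^{cN}$, for $c$ small enough.

*Step 1: the gradient is controlled by $\prod\chi_l$.* Let $H_l=E_X\|\partial a^l/\partial x^1\|_F^2$, so that $EH_1=1$. The symmetry $w\mapsto-w$ and (8) give
$$E[H_{l+1}\mid\mathcal H_l]\le\chi_lH_l,\qquad E[G_{1,l+1}\mid\mathcal H_l]\le\chi_lH_l .\tag{12}$$
Since $\chi_l$ is $\mathcal H_l$-measurable, $E[G_{1,n}/\prod_{l=1}^{n-1}\chi_l]\le1$. Here the ratio is zero if some $\chi_l$ is infinite. By Markov's inequality, with probability at least $1-\alpha$,
$$G_{1,n}\le\frac{n^2}\alpha\prod_{l=1}^{n-1}\chi_l\qquad\text{for all }n\ge2 .\tag{13}$$

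In training mode, the normalization of one unit has derivative $\sigma^{-1}(I-\mathbf1\mathbf1^\top/B-xx^\top/B)$, where $x\in\mathbb R^B$ is its output. The matrix in parentheses is a contraction and is unchanged under $w\mapsto-w$. The sets of samples activated by $w$ and by $-w$ are disjoint. So (12) holds for the batch Jacobians too, with squared norms divided by $B$, and (13) holds for $\bar G_{1,n}$.

*Step 2: small variances are harmless.* Define
$$\rho(\eta)=\max\Big\{\frac\eta{\epsilon_0^2},\ \int_0^\infty\frac{1-e^{-\eta t}}{\sqrt{1+8c_1t^3}}\,dt\Big\},$$
which tends to zero with $\eta$. If $\epsilon>\epsilon_0$, then $\chi_l\le1/\epsilon_0$ and $\chi_l-\chi_l^\eta\le\rho(\eta)$.

If $\epsilon\le\epsilon_0$, Lemma 2(iii) gives w.h.p. $e_3(C_l)\ge\min(2^le_3(C_0),c_1)$. The rank assumption gives $e_3(C_0)>0$. Insert $\Delta(t)\le(1+8t^3e_3(C_l))^{-1/2}$ into (8).

In both cases there are $l_0$ and $K_0$, depending only on $\mu$, such that
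$$\chi_l\le K_0\ \text{ for all }l,\qquad\chi_l\le(1+7\rho(\eta))\,\chi_l^\eta\ \text{ for }l\ge l_0,\tag{14}$$
throughout the depth range.

*Step 3: an initial simplex.* Take pairwise linearly independent $z_0,\dots,z_k$ in the support of $y^0$. The functions $(w\cdot z_i)_+$ are linearly independent on the unit ball, because each has a kink on its own hyperplane. Let $f_i(w)=(w\cdot z_i)_+-(w\cdot z_0)_+$. By continuity, there are $\lambda>0$ and bounded neighbourhoods $U_i$ of the $z_i$ such that
$$E[1\{|w|\le1\}ff^\top]\succeq2\lambda I$$
whenever each $z_i$ is replaced by a point of $U_i$. Put $p=\min_i\Pr(y^0\in U_i)>0$.

Draw $\xi=(\xi_0,\dots,\xi_k)$ with independent entries, $\xi_i$ having law $\mu$ conditioned on $y^0\in U_i$. Let $Q_l(\xi)$ be the Gram matrix of the vectors $y^l(\xi_i)-y^l(\xi_0)$. On the unit ball $\sigma_0^2\le2$. Hoeffding's inequality therefore gives $Q_1(\xi)\succeq\lambda I$ w.h.p. for each fixed $\xi$, with constants independent of $\xi$.

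*Step 4: the simplex cannot keep growing.* Gram determinants were used as potentials for normalized networks by Joudaki et al. (2023) and Meterez et al. (2024). We use differences of points because centering does not change them.

Put $\eta=4/k$ and $\theta=(1-\delta')k/((k+1)\kappa)$. By Lemma 2(i), for each fixed $\xi$, w.h.p.
$$[Q_n(\xi)]\ge\lambda\,\theta^{n-1}\prod_{l=1}^{n-1}\chi_l^\eta\qquad\text{for all }1\le n\le e^{cN}.$$
By Fubini's theorem and Markov's inequality, w.h.p. this holds on a set of $\xi$ of probability at least $1/2$. On the other hand, $\operatorname{tr}C_n\le2$ implies
$$E_\xi[Q_n(\xi)]\le\frac1k\sum_{i=1}^kE_\xi|y^n(\xi_i)-y^n(\xi_0)|^2\le\frac8p .$$
Therefore
$$\prod_{l=1}^{n-1}\chi_l^\eta\le\frac{16}{p\lambda}\,\theta^{-(n-1)} .\tag{15}$$

Choose $k$ large and $\delta'$ small, depending only on $\delta$, so that $(1+7\rho(4/k))/\theta\le\kappa+\delta/2$. Combining (13), (14) and (15), and absorbing the factor $n^2$, proves (3). □

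### A.4 PROOF OF THEOREM 1(b)

Fix a small $\delta'$ and a large $k$, and put $\eta=4/k$. All $O(\cdot)$ constants are absolute.

*Step 1: a lower bound on $\chi^\eta_{l+1}$.* Condition on $\mathcal H_l$. Write $a=a^{l+1}$, $s=\operatorname{tr}C_l+\epsilon$ and $\vartheta=\operatorname{tr}(C_l)/s\le1$. Define
$$\psi_j=\frac{\sigma_l(w_j^l)}{\sqrt{Ns}},\qquad q(X)=\frac{|y^l|}{\sqrt{\pi s}} .$$
Then $E_Xq^2=\vartheta/\pi$ and $\operatorname{Var}_Xq=\vartheta(1-b_l)/\pi$. The vector $\psi$ cancels the normalization:
$$a\cdot\psi=\frac1N\sum_j\sqrt{2/s}\,(w^l_j\cdot y^l)_+,\qquad E_{W^l}[a\cdot\psi]=q .$$
We use three facts.

- $E_X|a|^2$ is an average of independent variables in $[0,2]$. Their mean is $E[w^\top C_lw/\sigma_l(w)^2]\le\vartheta$, by Jensen's inequality.
- $|\psi|$ is an $N^{-1/2}$-Lipschitz function of $W^l$, and $E|\psi|^2=1$.
- $\|a\cdot\psi-q\|_{L^2(\mu)}$ is a $\sqrt{2/N}$-Lipschitz function of $W^l$, with second moment at most $1/N$.

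Put $f=a\cdot\psi/|\psi|$. Hoeffding's inequality and Gaussian concentration give w.h.p. $E_X|a|^2\le\vartheta+\delta'$ and $\|f-q\|_{L^2(\mu)}\le\delta'$.

Let $w$ be a fresh standard Gaussian vector, and put $Z=w\cdot\psi/|\psi|$. The component of $a$ orthogonal to $\psi$ has total variance at most $E_X|a|^2-E_Xf^2$. Hence
$$E[w^\top C_{l+1}w\mid Z]\le Z^2\operatorname{Var}_Xf+E_X|a|^2-E_Xf^2\le\frac{(1-b_l)Z^2+\pi-1}\pi+O(\delta')(1+Z^2).$$
Conditional Jensen's inequality and $\kappa_\epsilon\ge1/2$ now give
$$\chi^\eta_{l+1}\ge\big(1-O(\delta'+\eta)\big)\,\kappa_\epsilon(b_l).\tag{16}$$

*Step 2: from $\chi^\eta$ to the gradient.* We follow $k$-dimensional tangent volumes, as is classical for products of random matrices (Newman, 1986).

Fix an input with $y^0\ne0$. If $y^l\ne0$, the number of active units in layer $l+1$ is Binomial$(N,\frac12)$. W.h.p. it lies between $(1-\delta')N/2$ and $N-1$. An inactive unit has $y_j^{l+1}=-E_Xa_j^{l+1}<0$, so $y^{l+1}\ne0$. By induction, both properties hold w.h.p. throughout the depth range.

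Let $D_m$ be the diagonal $0$–$1$ matrix of active units in layer $m$. With the matrices of Lemma 2(ii),
$$\frac1N\Big\|\frac{\partial x^n}{\partial x^m}\Big\|_F^2=\frac2N\|JD_m\|_F^2,\qquad J=\tilde M_{n-1}M_{n-2}\cdots M_m .$$
For large $N$, the active coordinates contain at least $(1-2\delta')N/(2k)$ disjoint blocks of size $k$. Let $V$ be the matrix of coordinate vectors of one block. Applying Lemma 2(ii) at each layer gives w.h.p.
$$\|JV\|_F^2\ge k\,[V^\top J^\top JV]\ge k\prod_{l=m}^{n-1}(1-\delta')\chi_l^\eta .$$

Take a union bound over blocks, $m$ and $n$, and sum over the blocks. By Fubini's theorem and Markov's inequality, w.h.p. the resulting bounds hold on a set of inputs of probability at least $1-\delta'$. Thus
$$G_{m,n}\ge(1-3\delta')\prod_{l=m}^{n-1}(1-\delta')\chi_l^\eta .$$
With (16), this proves (4) once $\delta'$ and $4/k$ are small in terms of $\delta$. No constant depends on $\mu$. □

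### A.5 PROOF OF COROLLARY 1

We first record the usual wide limit at fixed depth, for any $\mu$ and $\epsilon=0$. Let $\Sigma_l^N$ be the operator on $L^2(\mu)$ with kernel $y^l(x)\cdot y^l(x')$. Given $\mathcal H_l$, the functions $h_j=w_j^l\cdot y^l$ are independent Gaussians with covariance $\Sigma_l^N$, and
$$\Sigma_{l+1}^N=\frac1N\sum_j\Psi(h_j),\qquad\Psi(h)=\frac{2\,(h_+-E_Xh_+)^{\otimes2}}{\|h\|^2}.$$
The map $\Psi$ is bounded and continuous from $L^2(\mu)\setminus\{0\}$ to the trace class. Define $\Sigma_0=\Sigma_0^N$ and $\Sigma_{l+1}=E\Psi(h)$ for $h\sim N(0,\Sigma_l)$. These operators are nonzero, because $h$ is almost surely nonzero with $E_Xh=0$.

We claim that $\Sigma_l^N\to\Sigma_l$ in trace norm, in probability. Suppose this holds for $l$. The Powers–Størmer inequality states that $\|A^{1/2}-B^{1/2}\|_{HS}^2\le\|A-B\|_1$ for positive operators. It lets us couple the $h_j$ to independent samples of $N(0,\Sigma_l)$, with mean square error tending to zero. Bounded continuity of $\Psi$ and the law of large numbers in a separable Banach space give the claim for $l+1$.

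For bounded $g$, let $M_g$ be multiplication by $g$. Then $E_X[g|y^l|^2]=\operatorname{tr}(\Sigma_l^NM_g)$. Hence $|y^l|^2$ converges in $L^1(\mu)$, in probability, to the density of the functional $g\mapsto\operatorname{tr}(\Sigma_lM_g)$.

On the sphere, each $\Sigma_l$ commutes with rotations, so this density is a positive constant. Thus $b_l\to1$ in probability for every fixed $l$, and Theorem 1(b) gives the lower bound. The sphere is $k$-rich for every $k$, so Theorem 1(a) with $\alpha=1/n$ gives the upper bound. □

### A.6 PROOF OF THEOREM 2

(a) Take $X=RU$, where $U\sim N(0,I_d)$ and $R>0$ is independent of $U$, with $ER^2=1$ and $(ER)^2=b$. Let $d\to\infty$ with $N$ fixed. Then $b_0\to b$ and the normalized rows of $W^0$ become orthonormal. So, in probability,
$$C_1\to C=\frac1N\Big[\Big(1-\frac1\pi\Big)I+\frac{1-b}\pi\mathbf1\mathbf1^\top\Big].$$
Each unit of the first layer is active with probability $1/2$. Therefore
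$$G_{1,2}=\frac1N\sum_j\frac{|w^1_j|^2/N}{w_j^{1\top}C_1w^1_j}.$$
With $C$ in place of $C_1$, the summands are independent, identically distributed and bounded by $\kappa$. As $N\to\infty$ they converge in law to $\pi/(\pi-1+(1-b)Z^2)$. Choosing $N$ large and then $d$ large proves (a).

(b) Fix a rational $p\in(0,\frac12)$, and split $B$ points into groups of sizes $pB$ and $(1-p)B$. Every centered kernel that is invariant under permutations within the groups is the covariance of a Gaussian function
$$h_i=(1-p)uZ+s_1\bar\xi_i\ \ \text{(first group)},\qquad h_i=-puZ+s_2\bar\xi_i\ \ \text{(second group)}.$$
Here the $\bar\xi_i$ are obtained from independent standard normals by subtracting the group averages. Every such kernel is the Gram matrix of a batch, and the recursion for $\Sigma_l$ in A.5 preserves this symmetry.

The next value of $u^2$ is the expected squared difference between the group means of $\sqrt2\,h_+/\|h\|$. The next values of $s_1^2$ and $s_2^2$ are the expected unbiased sample variances of this function within the groups.

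For $\xi\sim N(0,1)$, let $m(z)=E(z+\xi)_+$ and $v(z)=\operatorname{Var}(z+\xi)_+$. Suppose that $(u,s_1,s_2)\to s\,(\tau,1-p,p)$ as $B\to\infty$, with $s>0$. Put $\varphi=(1+\tau^2Z^2)^{-1}$. Then $\|h\|^2\to p(1-p)s^2/\varphi$. By the law of large numbers and bounded convergence, the next parameters tend to $s'(\tau',1-p,p)$, where
$$p(1-p)s'^2=2E[\varphi\,v(\tau Z)],\qquad\tau'^2=\frac{E\big[\varphi\,\big((1-p)m(\tau Z)-p\,m(-\tau Z)\big)^2\big]}{E[\varphi\,v(\tau Z)]}.$$

The function $m$ is log-concave, being a convolution of log-concave functions. Hence
$$v(z)+v(-z)=1-2m(z)m(-z)\ge1-2m(0)^2=1/\kappa,\tag{17}$$
with strict inequality for large $|z|$.

At $\tau=0$ we have $\tau'>0$. As $\tau\to\infty$, the numerator of $\tau'^2$ stays bounded, while by (17) the denominator is at least a constant times $1/\tau$. So $\tau'<\tau$ for large $\tau$, and by continuity there is a fixed point $\tau>0$.

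Start from a batch with this value of $\tau$. For each fixed $l\ge1$ and $h\sim N(0,\Sigma_l)$,
$$E\|h\|^{-2}\longrightarrow r_0=\frac{E\varphi}{E[\varphi\,(v(\tau Z)+v(-\tau Z))]}<\kappa\qquad(B\to\infty).$$
The strict inequality follows from (17). The expectations converge because $\|h\|^2$ is at least $s_1^2/B$ times a chi-square variable with $pB-1$ degrees of freedom, which gives uniform integrability.

For fixed large $B$, the operator $\Sigma_l$ has rank at least three. So (8), A.5 and dominated convergence show that $\chi_l\to E\|h\|^{-2}$ in probability as $N\to\infty$.

Choose $r_0<r_1<r<\kappa$. Given $n$, take $B$ so large that these limits are below $r_1$ for all $1\le l<n$. By (13) with $\alpha=1/n$,
$$\limsup_{N\to\infty}\Pr\big(G_{1,n}>n^3r_1^{\,n-1}\big)\le\frac1n .$$
Since $n^3r_1^{\,n-1}\le r^n$ for large $n$, this proves (b). □
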